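# The Optimal Risk of Sparse Interpolation for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a linear model can predict if it must fit $n$ noisy examples exactly while using only $s$ of $p$ Gaussian features. Chatterji and Long showed that its excess risk is at least of order $\sigma^2 n/(s\log^2(3p/s))$, but the optimal trade-off between sparsity and risk remained undetermined. We determine it for independent features, including the leading constant.

When $p/n\to\infty$ and $\log p=o(n)$, the cost of interpolation at every sparsity $n\le s\le p$ is $(1+o(1))\,\sigma^2n/W(s)$. Here $W$ is an explicit function, and $W(s)\sim 2s\log(p/s)$ for $s\ll p$. A polynomial-time method with two phases attains this cost: (i) fit a sparse pilot model, and (ii) select further features by eliminating a negative eigenvalue, then move to the nearest interpolator on those features.

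For $k$-sparse targets, the minimax risk over $s$-sparse interpolators is asymptotically $\sigma^2[2k\log(p/k)/n+n/W(s)]$. At the smallest feasible sparsity, $s=n$, the cost of interpolation is half that of basis pursuit.

## 1 Introduction

Over-parameterized models can fit noisy labels exactly and still predict well, a phenomenon known as *benign overfitting*. In linear regression, the minimum $\ell_2$-norm interpolator spreads the noise over many directions, so that little of it reaches a test point [1, 2, 3]. The resulting model is dense, whereas sparse models are cheaper to store and read fewer features at test time. How many nonzero weights does benign overfitting need?

Chatterji and Long [4] gave a general lower bound. For Gaussian features with a spiked diagonal covariance, and under mild conditions on the parameters, every $s$-sparse interpolator has excess risk
$$
\Omega\!\left(\frac{\sigma^2 n}{s\log^2(3p/s)}\right). \tag{1}
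$$
Sharp results are available at the two ends of the range. With no sparsity constraint, the best interpolator has risk about $\sigma^2n/p$ [3]. Basis pursuit, the minimum $\ell_1$-norm interpolator, is $n$-sparse and has risk about $\sigma^2/\log(p/n)$ [5].

These results leave three questions open. What is the best risk at a given sparsity? Can it be reached efficiently? Is basis pursuit optimal among interpolators of its own sparsity?

We answer all three. The main difficulty is the upper bound when $s$ is comparable to $n$. At $s=n$, the support determines the interpolator through a square linear system, and a typical support gives risk of order $\sigma^2 n$. The features must therefore be chosen both to correlate with the noise and to keep this system stable.

**Key Contributions:**

- We prove a lower bound of order $\sigma^2n/(s\log(ep/s))$ for every covariance and every target. This removes a logarithm from (1) (Theorem 1).
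- For independent features, we give a polynomial-time selection rule that attains the optimal constant for all $n\le s\le p$ (Theorem 2). The guarantee is uniform over the vector being fitted.
- Consequently, any consistent and sufficiently sparse estimator can be converted into an $s$-sparse interpolator at additive cost $\sigma^2n/W(s)$, without sample splitting (Theorem 3).
- We obtain the exact asymptotic minimax risk of sparse interpolators for sparse targets (Theorem 4).

Two further propositions treat bounded $p/n$ and correlated features.

### 1.1 Related Work

Basis pursuit on noisy data is analyzed in [5, 6, 7], and recently in connection with boosting in [8]. Minimum $\ell_q$-norm interpolators with $q>1$ can converge much faster, but they are dense [9]. Muthukumar et al. [3] prove a lower bound of order $\sigma^2/\log(p/n)$ for a class of "parsimonious" interpolators. The closest work to ours is [4], which constrains only the support size.

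Fitting a structured model and then moving to the nearest interpolator is an established technique. It appears in the hybrid interpolators of [3] and in the two-phase transfer scheme of Singh and Diggavi [10]. We use the same template. In those works the correction uses all coordinates, while here its support must be selected.

Our uniform guarantee is a non-convex analogue of the $\ell_1$ quotient property [11]. Selecting rank-one updates while tracking the trace of an inverse comes from spectral sparsification and restricted invertibility [12, 13]. We apply this technique to an indefinite matrix and track its negative and positive parts separately. General-purpose selection by volume sampling [14] gives a risk bound of order $\sigma^2n/(s-n+1)$, which at $s=n$ exceeds the optimum by a factor of order $n\log(p/n)$.

For the statistical part of Theorem 4 we use the sharp minimax results of Su and Candès [15].

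### 1.2 Paper Organization

Section 2 defines the problem, Section 3 describes the method, and Section 4 states the results. Section 5 analyzes the selection rule and Section 6 proves the risk bounds. Section 7 evaluates the risk formula, and Section 8 concludes.

## 2 Problem Setup and Notation

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $A^\dagger$ for the pseudo-inverse. The projector onto the column space of $A$ is $P_A$. The columns of $X$ are $x_1,\dots,x_p\in\mathbb R^n$, and $X_S$ is the submatrix with columns in $S$. The vector $\theta_S$ agrees with $\theta$ on $S$ and is zero elsewhere. The letter $C$ denotes absolute constants that may change between occurrences, while numbered constants are fixed. Running times refer to real arithmetic with symmetric eigendecomposition as a primitive.

**Setup:** The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors, and
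$$
y=X\theta^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n)\text{ independent of }X,\qquad\sigma>0 .
$$
The excess risk of $\theta$ is $R(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2$. An *$s$-sparse interpolator* is a vector with $X\theta=y$ and at most $s$ nonzero entries. Almost surely none exists for $s<n$, so we take $n\le s\le p$. Let
$$
R_{\rm opt}(s)=\inf\{R(\theta):X\theta=y,\ \|\theta\|_0\le s\}.
$$

The answer involves the upper quantiles of a squared standard normal $\gamma$. Define $\tau(u)$ by $\Pr(\gamma^2\ge\tau(u))=u$ for $0<u<1$, and set $\tau(u)=0$ for $u\ge1$. Put
$$
W(s)=\int_0^s\tau(z/p)\,dz. \tag{2}
$$
For $0<s\le p$, this equals $s+p\sqrt{2a/\pi}\,e^{-a/2}$ with $a=\tau(s/p)$.

The function $W$ is concave, with $W(0)=0$ and $W(p)=p$. Hence it is subadditive, $W(\alpha s)\ge\alpha W(s)$ for $\alpha\in[0,1]$, and $W(s)\ge s$ for $s\le p$.

The density $f$ of $\gamma^2$ satisfies $f(x+b)\le e^{-b/2}f(x)$ for $b\ge0$. This and the usual Gaussian tail estimate give
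$$
\tau(u/c)\le\tau(u)+2\log c\quad(u>0,\ c\ge1),\qquad \tau(u)\sim2\log(1/u)\quad(u\to0). \tag{3}
$$
It follows that $W(s)\asymp s\log(ep/s)$, and that $W(s)\sim2s\log(p/s)$ when $s/p\to0$.

For general $\Sigma$, let $V_S=\operatorname{span}\{\Sigma^{1/2}e_j:j\in S\}$ and define the Gaussian width
$$
w_s(\Sigma)=\mathbb E\max_{|S|\le s}\|P_{V_S}g\|,\qquad g\sim\mathcal N(0,I_p).
$$
For every $a\ge 0$ and $|S|\le s$ we have $\|g_S\|^2\le sa+\sum_j(g_j^2-a)_+$. At $a=\tau(s/p)$ the right side has mean $W(s)$. Therefore
$$
w_s(\Sigma)^2\le W(s)\qquad\text{for diagonal }\Sigma. \tag{4}
$$

## 3 Learning a Sparse Interpolator

The method is designed for independent features. This includes the covariance model of [4].

**Assumption 1 (Independent features).** The matrix $\Sigma$ is diagonal, positive definite and known.

Rescaling coordinates preserves supports, interpolation and risk. Under Assumption 1 we therefore take $\Sigma=I$.

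### 3.1 Phase 1: Fitting a sparse pilot

We first compute a sparse estimate $\theta_0$ from $(X,y)$. It need not interpolate. Let $T$ be its support and let $r=y-X\theta_0$ be its residual.

If the relevant features are known, least squares on those features will do. Otherwise we use the SLOPE estimator analyzed in [15], truncated to its largest entries.

### 3.2 Phase 2: Selecting features and fitting the residual

We select a set $S\supseteq T$ with $|S|\le s$. We then output the interpolator supported on $S$ that is nearest to the pilot:
$$
\hat\theta=\theta_0+\beta,\qquad \beta=X_S^\dagger r\ \text{ on }S,\quad\beta=0\ \text{ elsewhere}.
$$
Assume $r\neq0$ and put $v_0=r/\|r\|$. For $\Lambda>0$, the Schur complement criterion gives
$$
X_SX_S^\top-\Lambda v_0v_0^\top\succeq0\quad\Longrightarrow\quad X\beta=r\ \text{ and }\ \|\beta\|^2\le\|r\|^2/\Lambda. \tag{5}
$$
The matrix on the left has at most one negative eigenvalue. We add columns until that eigenvalue disappears.

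For a symmetric matrix $M$ with exactly one negative eigenvalue, we use the following notation:

- $-\lambda$ is the negative eigenvalue, and $v$ is a unit eigenvector for it;
- $P$ is the projector onto $\ker M$, and $m=\operatorname{tr}P$;
- $Q$ is the pseudo-inverse of the positive part of $M$, and $\Psi=1+\operatorname{tr}Q$.

Let $L=\log(p/n)$ and $\varepsilon_L=(\log L)/L$. Split the column indices into fixed pools $J_1,J_2$ of sizes $p_2=\lceil p/L\rceil$ and $p_1=p-p_2$. With absolute constants $C_1,C_2,C_3\ge1$ fixed in Section 5, set
$$
D=C_2nL,\qquad a_*=\tau(10^4D/p_2),\qquad \Lambda=(1-C_3\varepsilon_L)W(s).
$$

**Selection rule.**

1. *Initialization.* If $s\ge n+|T|$, let $T_0=\emptyset$ and $s'=s-n-|T|$. Otherwise let $T_0=T$ and $s'=0$. Set $S=T_0$ and $M=X_{T_0}X_{T_0}^\top-\Lambda v_0v_0^\top$.

2. *Coarse steps*, repeated $\min\{s',p_1\}$ times. Choose $j\in J_1\setminus S$ to maximize $\langle x_j,v\rangle^2$. Add $j$ to $S$ and $x_jx_j^\top$ to $M$. Then discard the positive part of $M$.

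3. *Fine steps*, repeated $n-|T_0|$ times. Choose any $j\in J_2\setminus S$ with
$$
\langle x_j,v\rangle^2\ge a_*,\qquad m/C_1\le x_j^\top Px_j\le C_1m,\qquad x_j^\top Qx_j\le C_1\operatorname{tr}Q. \tag{6}
$$
Add $j$ to $S$ and $x_jx_j^\top$ to $M$.

The rule stops as soon as $M\succeq0$ and returns $S\cup T$, which has at most $s$ elements. Throughout the run, $M\preceq X_SX_S^\top-\Lambda v_0v_0^\top$, so (5) applies when it stops.

There are at most $s$ steps. Each uses one eigendecomposition and $O(n^2p)$ arithmetic operations. If the rule fails, we output the interpolator supported on the first $n$ coordinates.

## 4 Main Results

Section 4.1 bounds the cost of fitting a residual with $s$ features. Section 4.2 combines this with the pilot, and Section 4.3 treats other regimes.

### 4.1 Theoretical results for sparse fitting: Phase 2

The lower bound needs no assumption on the covariance.

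**Theorem 1 (Lower bound).** *For every $\Sigma$, $\theta^*$ and $t>0$, with probability at least $1-2e^{-t^2/2}$,*
$$
R_{\rm opt}(s)\ge\sigma^2\,\frac{(\sqrt{n-1}-t)_+^2}{(\omega+t)^2},\qquad \omega=\sqrt{s+1}+\sqrt{2s\log(ep/s)}.
$$
*If $\theta^*$ is $k$-sparse, the same holds with $\omega=w_{s+k}(\Sigma)$. For diagonal $\Sigma$, this width is at most $\sqrt{W(s+k)}$.*

**Theorem 2 (Phase 2 result).** *There is an absolute integer constant $C_0$ with the following property. Let $X$ have independent standard normal entries, with $C_0n\le p\le e^n$. With probability at least $1-Ce^{-n/64}$, the following holds simultaneously for*

- *all $s$ with $n\le s\le p$,*
- *all $T$ with $|T|\log p\le n/64$, and*
- *all $r\ne0$ with $\|P_{X_T}r\|\le\|r\|/2$.*

*The selection rule returns a set of size at most $s$ that contains $T$. The resulting vector $\beta$ satisfies*
$$
X\beta=r,\qquad \|\beta\|^2\le\frac{\|r\|^2}{(1-C_3\varepsilon_L)\,W(s)},
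$$
*where $C_3\varepsilon_L\le1/2$.*

Theorem 2 is proved in Section 5 and Theorem 1 in Section 6.1.

**Discussion:** With $T=\emptyset$, Theorem 2 says that $X$ maps the $s$-sparse vectors of norm at most one onto a set containing a full Euclidean ball of radius $(1-o(1))\sqrt{W(s)}$. No convex hull is taken. Because the statement is uniform, $r$ and $T$ may depend on $X$ in any way.

Some condition relating $r$ and $T$ is needed. If $s=n$ and $r$ lies in the column space of $X_T$, then every admissible support gives the same solution $X_T^\dagger r$.

### 4.2 Theoretical results for the overall scheme: Phase 1 + Phase 2

**Assumption 2 (Asymptotic regime).** The target is $k$-sparse with $k\ge1$, and
$$
p/n\to\infty,\qquad (k\log p)/n\to0 .
$$
The sparsity $s\in[n,p]$ may vary arbitrarily.

**Note on Assumptions:** If $p/n$ stays bounded, no interpolator has risk $o_P(\sigma^2)$; see Proposition 1. The condition on $k$ is the one used for sharp sparse estimation in [15].

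**Theorem 3 (Phase 1 + Phase 2 result).** *Under Assumptions 1 and 2, suppose the pilot has at most $k'$ nonzero entries, where $k'\log p=o(n)$, and that $R(\theta_0)=o_P(\sigma^2)$. Then $\hat\theta$ is an $s$-sparse interpolator and*
$$
R(\hat\theta)=(1+o_P(1))\left(R(\theta_0)+\frac{\sigma^2n}{W(s)}\right).
$$
*Moreover, $R_{\rm opt}(s)=(1+o_P(1))\,\sigma^2n/W(s)$.*

**Theorem 4 (Minimax risk).** *Under Assumptions 1 and 2, let $k$ and $\sigma$ be known, and put*
$$
R^*=\sigma^2\left(\frac{2k\log(p/k)}{n}+\frac{n}{W(s)}\right).
$$
*Fix $\eta\in(0,1)$.*

*(a) There is a polynomial-time estimator that outputs an $s$-sparse interpolator and satisfies*
$$
\sup_{\|\theta^*\|_0\le k}\Pr\big(R(\hat\theta)>(1+\eta)R^*\big)\to0 .
$$

*(b) Every estimator that outputs an $s$-sparse interpolator satisfies*
$$
\sup_{\|\theta^*\|_0\le k}\Pr\big(R(\hat\theta)>(1-\eta)R^*\big)\to1 .
$$

The proofs are in Sections 6.2 and 6.3.

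**Discussion:** The costs of estimation and of interpolation add, each with its exact constant. This has three consequences.

- *The bound (1) is loose by exactly one logarithm.* In the model of [4], the target is supported on $k$ designated coordinates. Least squares on them gives a pilot of risk $O_P(\sigma^2k/n)$. Our method then has risk $(1+o_P(1))\sigma^2n/W(s)+O_P(\sigma^2k/n)$.
- *Basis pursuit is suboptimal by a factor of two.* In the isotropic sparse regime of [5], its risk is $(1+o(1))\sigma^2/\log(p/n)$. With the same support size, our method has risk $(1+o(1))\sigma^2/(2\log(p/n))$ whenever the pilot's risk is of smaller order.
- *There is a threshold for cost-free interpolation.* An $s$-sparse interpolator can attain the unconstrained minimax risk, including its constant, if and only if $s\log(ep/s)\gg n^2/(k\log(p/k))$.

### 4.3 Bounded aspect ratio and correlated features

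The next two results concern $R_{\rm opt}$. Their upper bounds are existence statements, and the constructions use $\theta^*$.

**Proposition 1.** *Let Assumption 1 hold, let $\|\theta^*\|_0\le n/2$, and let $n\le s\le p\le C_0n$. For every $\delta>0$ there is a constant $C_\delta$ such that, with probability at least $1-\delta$,*
$$
C_\delta^{-1}\,\frac{\sigma^2n}{p-n+1}\le R_{\rm opt}(s)\le C_\delta\,\frac{\sigma^2n}{p-n+1}.
$$

**Proposition 2.** *Let $\Sigma$ be any covariance of rank at least $s$, and let $\theta^*$ be $k$-sparse with $0\le k\le s-n$. If $n\to\infty$ and $s/n\to\infty$, then*
$$
R_{\rm opt}(s+k)\le(1+o_P(1))\frac{\sigma^2n}{w_s(\Sigma)^2},\qquad R_{\rm opt}(s-k)\ge(1-o_P(1))\frac{\sigma^2n}{w_s(\Sigma)^2}.
$$

Both are proved in Section 6.4.

## 5 Proof for Phase 2 Selection

We use the following standard facts.

**Claim 1 (Gaussian estimates; see [17]).** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the lower tail. The expected maximum of $N$ such functions, each centered, is at most $\sqrt{2\log N}$.

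For a standard Gaussian $n\times\ell$ matrix with $\ell\le n$, all singular values lie within $\sqrt\ell+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. For a standard Gaussian $n\times p$ matrix $X$, the Chevet–Gordon inequality gives
$$
\mathbb E\max_{|S|\le s}\|X_S\|\le\sqrt n+w_s(I).
$$

**Claim 2 (Relative deviations; [16, Theorem 5.1]).** Draw $N$ i.i.d. points. Let $\mathcal F$ be a class of sets that induces at most $\Pi$ subsets on any $2N$ points. For $A\in\mathcal F$, let $N_A$ be the number of sample points in $A$, and let $\mu_A=\mathbb EN_A$. If $D\ge4\log(4\Pi/\delta)$, then with probability at least $1-2\delta$, every $A\in\mathcal F$ satisfies
$$
\mu_A-N_A\le\sqrt{D\mu_A},\qquad N_A-\mu_A\le\sqrt{DN_A}.
$$
In particular, $|\sqrt{N_A}-\sqrt{\mu_A}|\le\sqrt D$.

Throughout this section $L\le n$. We choose $C_0$ last, so $L$ may be assumed to exceed any given absolute constant.

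### 5.1 Supporting results

The first lemma shows that suitable columns exist in every direction. All randomness in the proof of Theorem 2 is confined to it.

**Lemma 1 (Available columns).** *For suitable $C_1,C_2$, the following hold with probability at least $1-Ce^{-n/64}$.*

*(a) Every column satisfies $\|x_j\|^2\le9n$.*

*(b) If $|U|\log p\le n/64$, the singular values of $X_U$ lie in $[\sqrt n/2,\,2\sqrt n]$.*

*(c) For every unit vector $v$ and every integer $1\le t\le p_1$, at least $t$ indices $j\in J_1$ satisfy*
$$
\langle x_j,v\rangle^2\ge a_t:=\tau\big((\sqrt t+\sqrt D)^2/p_1\big).
$$

*(d) For every unit vector $v$ and all $G_1,G_2\succeq0$ with $G_1v=G_2v=0$, more than $n$ indices $j\in J_2$ satisfy*
$$
\langle x_j,v\rangle^2\ge a_*,\qquad C_1^{-1}\operatorname{tr}G_i\le x_j^\top G_ix_j\le C_1\operatorname{tr}G_i\quad(i=1,2).
$$

*Proof.* Part (a) fails for a given column with probability at most $e^{-2n}$, and there are at most $e^n$ columns. Part (b) follows from Claim 1 with $t=\sqrt n/4$ and a union bound over at most $2e^{n/64}$ sets.

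For the remaining parts, fix $K$ such that $\Pr(\gamma^2<1/K)$ and $\Pr(\gamma^2>K)$ are both at most $10^{-4}$. Let $\mathcal F$ consist of all sets $\{x:\langle x,v\rangle^2\ge a\}$, together with their intersections with a set $\{\langle x,u\rangle^2<1/K\}$ or a set $\{\langle x,u\rangle^2>K\}$.

Each member of $\mathcal F$ is one of three Boolean combinations of at most four halfspaces. By Sauer's lemma,
$$
\Pi\le3\big(2ep/(n+1)\big)^{4(n+1)}\le e^{CnL}.
$$
For $C_2$ large enough, Claim 2 therefore applies to each pool with $\delta=e^{-n}$ and $D=C_2nL$. We work on the resulting event.

Part (c) is trivial if $a_t=0$. Otherwise the expected count is $(\sqrt t+\sqrt D)^2$, so the actual count is at least $t$.

For (d), let $J_v=\{j\in J_2:\langle x_j,v\rangle^2\ge a_*\}$. Since $10^4D/p_2\le CL^2e^{-L}<1$, the expected size of $J_v$ is $10^4D$. Hence $|J_v|\ge99^2D$.

Let $u\perp v$ be a unit vector, and call $j\in J_v$ *bad for $u$* if $\langle x_j,u\rangle^2\notin[1/K,K]$. Orthogonal Gaussian coordinates are independent, so each of the two tails has expected count at most $D$. Each therefore has actual count at most $4D$. Thus at most $8D$ indices are bad for any $u$.

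Now fix a nonzero $G\succeq0$ with $Gv=0$, normalized so that $\operatorname{tr}G=1$. Draw $z\sim\mathcal N(0,G)$ and put $u=z/\|z\|$, so that $u\perp v$. Markov's inequality bounds the upper tail of $\|z\|^2$. For the lower tail, writing $g_i$ for the eigenvalues of $G$,
$$
\Pr(\|z\|^2\le c)\le e^{1/2}\prod_i(1+g_i/c)^{-1/2}\le\sqrt{ec}.
$$
For fixed $x$, the variable $\langle x,z\rangle^2$ has the law of $(x^\top Gx)\gamma^2$. So there is an absolute constant $K'$ such that, with probability at least $1/2$,
$$
x^\top Gx/K'\le\langle x,u\rangle^2\le K'\,x^\top Gx .
$$
Set $C_1=KK'$. Any $j\in J_v$ with $x_j^\top Gx_j\notin[1/C_1,C_1]$ is then bad for the random $u$ with probability at least $1/2$. Averaging over $u$ shows that there are at most $16D$ such indices.

The condition in (d) is automatic when $G_i=0$. After removing the exceptions for $G_1$ and $G_2$, at least $(99^2-32)D>n$ indices remain. ∎

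The second lemma describes one step of the rule. Define the increasing function
$$
\phi(\lambda)=\lambda+18n\log(\lambda/n).
$$

**Lemma 2 (One update).** *Let $M$ have exactly one negative eigenvalue, and let $M'=M+xx^\top$ with $\|x\|^2\le9n$. Put*
$$
a=\langle x,v\rangle^2,\qquad b=x^\top Px,\qquad q=x^\top Qx .
$$
*Either $M'\succeq0$, or $M'$ has exactly one negative eigenvalue $-\lambda'$ and*
$$
\phi(\lambda')\le\phi(\lambda)-a, \tag{7}
$$
$$
a\le(\lambda-\lambda')\,(1+q+b/\lambda'). \tag{8}
$$
*If $b>0$, the second alternative holds, the kernel dimension drops by one, and*
$$
\Psi'\le\Psi+(1+q)/b. \tag{9}
$$

*Proof.* Since $M'\succeq M$, the matrix $M'$ has at most one negative eigenvalue. Suppose it has one. If $a=0$, then $\lambda'=\lambda$, and (7) and (8) are trivial.

If $a>0$, then $M+\lambda I+xx^\top\succ0$, so $\lambda'<\lambda$. The matrix $M+\lambda'I$ is then invertible, and the determinant lemma gives $1+x^\top(M+\lambda'I)^{-1}x=0$. In terms of the positive eigenpairs $(\mu_i,u_i)$ of $M$, this reads
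$$
\frac{a}{\lambda-\lambda'}=1+\frac b{\lambda'}+\sum_i\frac{\langle x,u_i\rangle^2}{\mu_i+\lambda'}. \tag{10}
$$
The sum is at most $q$, which gives (8).

Equation (10) also gives $a\le(\lambda-\lambda')+9n(\lambda/\lambda'-1)$. If $\lambda/\lambda'\le2$, then $\lambda/\lambda'-1\le2\log(\lambda/\lambda')$, and (7) follows. Otherwise $\phi(\lambda)-\phi(\lambda')\ge18n\log2\ge9n\ge a$, so (7) holds again.

Now let $b>0$. Write $M_R$ for the restriction of $M$ to its range, and $x_R$ for the component of $x$ in that range. On $\operatorname{range}(M)\oplus\operatorname{span}(Px)$ we have
$$
M'=\begin{pmatrix}M_R+x_Rx_R^\top&\sqrt b\,x_R\\ \sqrt b\,x_R^\top&b\end{pmatrix},
$$
and $M'$ vanishes on the orthogonal complement. The Schur complement of the entry $b$ is $M_R$. So $M'$ keeps its one negative eigenvalue and gains one positive eigenvalue. Block inversion yields
$$
\operatorname{tr}(M')^\dagger=\operatorname{tr}M^\dagger+(1+x^\top M^\dagger x)/b.
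$$
Substituting $\operatorname{tr}M^\dagger=\Psi-1-1/\lambda$ and $x^\top M^\dagger x=q-a/\lambda$, we obtain
$$
\Psi'=\Psi+\frac{1+q}{b}+\left(\frac1{\lambda'}-\frac1\lambda-\frac a{\lambda b}\right).
$$
The bracket is zero if $a=0$. If $a>0$, then (10) gives $a/(\lambda-\lambda')\ge b/\lambda'$, so the bracket is nonpositive. This proves (9). ∎

The bound (9) does not involve $a$. We can therefore choose columns that correlate strongly with $v$ without losing control of the positive eigenvalues.

The third lemma adds up the guaranteed progress. Let $h=\lceil n/L\rceil$, so that $h\le2n/L$.

**Lemma 3 (Total progress).** *If $|T|\le n/L$, then*
$$
A:=\sum_{t=1}^{\min\{s',p_1\}}a_t+(n-|T_0|-h)\,a_*\ \ge\ (1-C\varepsilon_L)\,W(s).
$$

*Proof.* By (3), for large $L$,
$$
W(s)\ge W(n)\ge n\,\tau(e^{-L})\ge nL. \tag{11}
$$

*Coarse steps.* The formula for $a_t$ gives zero for $t>p_1$, so we may sum up to $s'$. For $z\in(t-1,t]$ we have $\sqrt t+\sqrt D\le\sqrt z+2\sqrt D$. By (3),
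$$
a_t\ge\tau(z/p)-2\log(p/p_1)-4\log\big(1+2\sqrt{D/z}\big).
$$
Integrate over $(0,s')$, extend the integrals of the error terms to $(0,s)$, and apply Jensen's inequality:
$$
\sum_{t\le s'}a_t\ge W(s')-\frac{Cs}{L}-4s\log\big(1+4\sqrt{D/s}\big).
$$
If $s\le nL^3$, the last term is at most $Cs\log L$, while $W(s)\ge s\,\tau(L^3e^{-L})\ge sL$. If $s>nL^3$, the last term is at most $Cs/L$, while $W(s)\ge s$. In both cases the sum is at least $W(s')-C\varepsilon_LW(s)$.

*Fine steps.* By (3), $a_*\ge\tau(n/p)-C\log L$ and $W(n)\le n\tau(n/p)+2n$. Also $n-|T_0|-h\ge n(1-3/L)$. Together with (11), these show that the fine steps contribute at least $(1-C\varepsilon_L)W(n)$.

Finally, $s'+n\ge s-|T|\ge(1-1/L)s$. Subadditivity and concavity give
$$
W(s')+W(n)\ge W(s'+n)\ge(1-1/L)W(s).
$$
Combining the three estimates proves the lemma. ∎

### 5.2 Proof of Theorem 2

We work on the event of Lemma 1. By part (c), coarse step $t$ finds an unused column with $\langle x_j,v\rangle^2\ge a_t$. At most $n$ indices of $J_2$ ever enter $S$ during the run. Hence part (d), applied with $G_1=P$ and $G_2=Q$, shows that every fine step finds a column satisfying (6).

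By (5), it remains to show that the rule reaches $M\succeq0$. We may assume that this does not happen during the coarse steps.

**Step 1: the start of the fine steps.** We claim that at this point $M$ has exactly one negative eigenvalue, $m=n-1-|T_0|$, and $\Psi\le2$.

If $T_0=\emptyset$, then $M=-\lambda vv^\top$ and the claim is immediate. Otherwise $M=X_TX_T^\top-\Lambda v_0v_0^\top$. The matrix $[X_T,\ v_0]$ has full column rank, which gives the first two assertions.

For every vector $z$, the hypothesis on $r$ and Lemma 1(b) give
$$
\|(I-v_0v_0^\top)X_Tz\|^2\ge\tfrac34\|X_Tz\|^2\ge\tfrac{3n}{16}\|z\|^2 .
$$
So the compression of $M$ to $v_0^\perp$ has $|T|$ eigenvalues that are at least $3n/16$. By Cauchy interlacing, all $|T|$ positive eigenvalues of $M$ are at least $3n/16$. Hence $\operatorname{tr}Q\le16|T|/(3n)\le1$.

**Step 2: the growth of $\Psi$.** While $m\ge1$, each fine step has $b>0$ and lowers $m$ by one. Write $\lambda_m$ and $\Psi_m$ for the values when the kernel has dimension $m$, and put $\kappa=C_1^2$. By (6) and (9),
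$$
\Psi_{m-1}\le(1+\kappa/m)\,\Psi_m\le(1+1/m)^\kappa\,\Psi_m. \tag{12}
$$
The product telescopes, so $\Psi_{h-1}\le2(n/h)^\kappa\le2L^\kappa$.

**Step 3: the negative eigenvalue becomes small.** The kernel dimension reaches $h-1$ after $n-|T_0|-h$ fine steps. Discarding the positive part of $M$ does not change $\lambda$. Summing (7) over all steps so far therefore gives
$$
\phi(\lambda_{h-1})\le\phi(\Lambda)-A .
$$
By (11) and the monotonicity of $(\log z)/z$ for $z\ge e$, we have $\phi(\Lambda)\le\Lambda+18\varepsilon_LW(s)$. By (11) again,
$$
\phi\!\left(\frac n{2L^{\kappa+1}}\right)\ge-18(\kappa+2)\,n\log L\ge-18(\kappa+2)\,\varepsilon_LW(s).
$$
Let $C_3$ be the constant of Lemma 3 plus $18(\kappa+3)$. Since $\phi$ is increasing, we obtain $\lambda_{h-1}\le n/(2L^{\kappa+1})$. With Step 2, this gives
$$
\lambda_{h-1}\Psi_{h-1}\le n/L\le h .
$$

**Step 4: an invariant.** We show that $\lambda_m\Psi_m\le m+1$ for $m=h-1,\dots,0$. Step 3 is the base case.

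Suppose the bound holds for some $m\ge1$. By (6) and (8),
$$
\frac{\lambda_m}{\lambda_{m-1}}\ge1+\frac{a_*}{C_1(\lambda_m\Psi_m+m)}\ge1+\frac{a_*}{3C_1m}.
$$
Since $a_*\to\infty$ as $L\to\infty$, we can choose $C_0$ so that $a_*\ge3C_1(1+2\kappa)$ and $C_3\varepsilon_L\le1/2$. Then
$$
\frac{\lambda_m}{\lambda_{m-1}}\ge1+\frac{1+2\kappa}{m}\ge\Big(1+\frac1m\Big)\Big(1+\frac\kappa m\Big).
$$
Together with (12), this gives $\lambda_{m-1}\Psi_{m-1}\le(m+1)/(1+1/m)=m$.

**Step 5: the last column.** When $m=0$, one fine step remains, and it has $b=0$. If a negative eigenvalue survived this step, (6) and (8) would give
$$
a_*\le\lambda_0(1+q)\le C_1\lambda_0\Psi_0\le C_1 .
$$
This contradicts the choice of $C_0$. Hence $M\succeq0$ after the last step, and (5) completes the proof. ∎

## 6 Proofs of the Risk Bounds

Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian, and put $g=Z^\top\xi/\|\xi\|$. Then $g\sim\mathcal N(0,I_p)$, independently of $\xi$. For any interpolator $\theta$, the vector $\Delta=\Sigma^{1/2}(\theta-\theta^*)$ satisfies $Z\Delta=\xi$. Hence
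$$
\|\xi\|=\langle g,\Delta\rangle,\qquad R(\theta)=\|\Delta\|^2. \tag{13}
$$

### 6.1 Proof of Theorem 1

If $\theta$ is supported on a set $S$ of size $s$, then $\Delta$ lies in $E_S=V_S+\operatorname{span}(\Sigma^{1/2}\theta^*)$. By (13),
$$
\|\xi\|\le\|\Delta\|\max_{|S|=s}\|P_{E_S}g\| .
$$
There are at most $(ep/s)^s$ such subspaces, each of dimension at most $s+1$. By Claim 1, the maximum has mean at most $\omega$. It is a 1-Lipschitz function of $g$, so it exceeds $\omega+t$ with probability at most $e^{-t^2/2}$.

Also $\mathbb E\|\xi\|\ge\sigma\sqrt{n-1}$. Hence $\|\xi\|\ge\sigma(\sqrt{n-1}-t)$, except with probability $e^{-t^2/2}$. This proves the first statement.

If $\theta^*$ is $k$-sparse, then $\Delta\in V_{S'}$ for some $|S'|\le s+k$. The same argument applies with $\omega=w_{s+k}(\Sigma)$, and (4) gives the last statement. ∎

### 6.2 Proof of Theorem 3

Take $\Sigma=I$ and write $W=W(s)$. By (11), $n/W\to0$. Let $U=T\cup\operatorname{supp}\theta^*$, so that $|U|\log p=o(n)$.

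With probability tending to one, the event of Lemma 1 holds, and so do the bounds
$$
\|\xi\|=(1+o(1))\sigma\sqrt n,\qquad\|g\|_\infty\le2\sqrt{\log p},\qquad\max_{|S|\le s}\|X_S\|\le\sqrt W+2\sqrt n. \tag{14}
$$
The last bound follows from Claim 1 and (4).

We first check the hypothesis of Theorem 2. By Lemma 1(b),
$$
\|r-\xi\|\le2\sqrt n\,\|\theta_0-\theta^*\|=o_P(\|\xi\|)
$$
and
$$
\|P_{X_T}\xi\|\le\frac{2\|X_T^\top\xi\|}{\sqrt n}\le2\sqrt{k'/n}\,\|g\|_\infty\|\xi\|=o(\|\xi\|).
$$
So $\|r\|=(1+o_P(1))\sigma\sqrt n$ and $\|P_{X_T}r\|=o_P(\|r\|)$. Theorem 2 then shows that $\hat\theta$ is an $s$-sparse interpolator, with
$$
\|\beta\|\le(1+o(1))\,\|r\|/\sqrt W .
$$

Next we show that $\beta$ has negligible mass on $U$. Since $X\beta=r$, Lemma 1(b) and (14) give
$$
\|r\|\le2\sqrt n\,\|\beta_U\|+(\sqrt W+2\sqrt n)\,\|\beta_{U^c}\| .
$$
The first term on the right is $o(\|r\|)$. Hence $\|\beta_{U^c}\|\ge(1-o(1))\|r\|/\sqrt W$. Comparing this with the upper bound on $\|\beta\|$ yields
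$$
\|\beta_{U^c}\|^2=(1+o_P(1))\frac{\sigma^2n}W,\qquad\|\beta_U\|^2=o_P\!\left(\frac{\sigma^2n}W\right).
$$
Because $\theta_0-\theta^*$ is supported on $U$,
$$
R(\hat\theta)=\|\theta_0-\theta^*+\beta_U\|^2+\|\beta_{U^c}\|^2 .
$$
The cross term in the first square is $o_P(R(\theta_0)+\sigma^2n/W)$ by Cauchy–Schwarz. This proves the first assertion.

Taking $\theta_0=\theta^*$ gives the upper bound on $R_{\rm opt}(s)$. The lower bound follows from Theorem 1 with $t=n^{1/4}$, since $W(s+k)\le(1+k/s)W(s)$. ∎

### 6.3 Proof of Theorem 4

Let $\rho=2\sigma^2k\log(p/k)/n$. We use the following result, rescaled to our design.

**Claim 3 ([15, Theorems 1.2 and 1.3]).** Let $\Sigma=I$, $k/p\to0$ and $(k\log p)/n\to0$. Fix $\eta'\in(0,1)$. The SLOPE estimator, which solves a convex program, satisfies with suitable weights
$$
\sup_{\|\theta^*\|_0\le k}\Pr\big(R(\hat\theta_{\rm SLOPE})>(1+3\eta')\rho\big)\to0 .
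$$
Conversely,
$$
\inf_{\tilde\theta}\ \sup_{\|\theta^*\|_0\le k}\Pr\big(R(\tilde\theta)>(1-\eta')\rho\big)\to1 ,
$$
where the infimum is over all estimators.

Set $k'=\lceil\sqrt{kn/\log p}\,\rceil$, so that $k'/k\to\infty$ and $k'\log p=o(n)$. For a vector $\theta$, let $K$ index its $k'$ largest entries in absolute value, and put $H(\theta)=\theta_K$. The next estimate is of a kind familiar from iterative hard thresholding [18].

**Lemma 4 (Truncation).** *With $U=K\cup\operatorname{supp}\theta^*$,*
$$
\|H(\theta)-\theta^*\|\le\Big(1+\sqrt{k/(k'-k)}\Big)\,\|(\theta-\theta^*)_U\| .
$$

*Proof.* We have $H(\theta)-\theta^*=(\theta-\theta^*)_U-\theta_{U\setminus K}$. The set $U\setminus K$ has at most $k$ elements, and each corresponding entry of $\theta$ is at most $\min_{j\in K}|\theta_j|$ in absolute value.

At least $k'-k$ indices of $K$ lie outside $\operatorname{supp}\theta^*$. Hence $(k'-k)\min_{j\in K}\theta_j^2\le\|(\theta-\theta^*)_U\|^2$. The triangle inequality finishes the proof. ∎

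*Part (a).* Use the pilot $\theta_0=H(\hat\theta_{\rm SLOPE})$ with $\eta'=\eta/6$. By Claim 3 and Lemma 4, $R(\theta_0)\le(1+\eta/2+o(1))\rho$ with probability tending to one. Also $\rho=o(\sigma^2)$. Theorem 3 applies along every sequence of $k$-sparse targets, which gives the uniform statement.

*Part (b).* Let $\hat\theta$ be any estimator that outputs an $s$-sparse interpolator. Put $\Delta=\hat\theta-\theta^*$, and define $U$ from $\hat\theta$ as in Lemma 4.

Apply the lower bound of Claim 3 to the estimator $H(\hat\theta)$, with $\eta'=\eta/2$. Together with Lemma 4, it gives a sequence of targets along which, with probability tending to one,
$$
\|\Delta_U\|^2\ge(1-\eta/2-o(1))\,\rho. \tag{15}
$$
If $\|\Delta\|>\sigma$, there is nothing more to prove, because $R^*=o(\sigma^2)$.

Suppose instead that $\|\Delta\|\le\sigma$. The vector $\Delta_{U^c}$ is $s$-sparse, so (13) gives
$$
\|\xi\|\le\sigma\sqrt{k+k'}\,\|g\|_\infty+\|\Delta_{U^c}\|\max_{|S|\le s}\|g_S\| .
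$$
The first term is $o_P(\sigma\sqrt n)$. By (4) and Claim 1, the maximum is at most $(1+o_P(1))\sqrt{W(s)}$. These estimates do not depend on $\theta^*$. Therefore
$$
\|\Delta_{U^c}\|^2\ge(1-o_P(1))\,\sigma^2n/W(s).
$$
Adding (15) proves (b). ∎

### 6.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $\Sigma=I$. For a fixed set $F$ with $|F|\ge n$, the standard inverse Wishart identity says that $\|\xi\|^2/\|X_F^\dagger\xi\|^2$ has law $\chi^2_{|F|-n+1}$. Taking $F=\{1,\dots,p\}$ gives the lower bound.

For the upper bound it suffices to treat $s=n$. Let $m=\lfloor(p-n)/(2C_0)\rfloor$, so that $m\le n/2$. Let $m_\delta$ be a sufficiently large constant depending only on $\delta$.

If $m<m_\delta$, then $p-n+1$ is bounded in terms of $\delta$. Take any $F\supseteq\operatorname{supp}\theta^*$ of size $n$. The identity above gives risk $O_P(\sigma^2n)$, as required.

If $m\ge m_\delta$, fix $F\supseteq\operatorname{supp}\theta^*$ of size $n-m$. Project $\xi$ and $C_0m$ further columns onto the orthogonal complement of the column space of $X_F$. Given $X_F$, the projected columns form a standard Gaussian $m\times C_0m$ matrix.

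Apply Theorem 2 to this matrix, with sparsity $m$ and $T=\emptyset$. Except with probability $Ce^{-m/64}$, it gives an $m$-sparse $\beta$ that fits the projected noise, with
$$
\|\beta\|^2\le2\|(I-P_{X_F})\xi\|^2/m=O_P(\sigma^2).
$$
Adding $\beta$ to $\theta^*$, and adding $X_F^\dagger(\xi-X\beta)$ on the coordinates $F$, produces an $n$-sparse interpolator.

Given $X_F$ and the projected data, $P_{X_F}(\xi-X\beta)$ is an isotropic Gaussian on the column space of $X_F$, with variance $\sigma^2+\|\beta\|^2$ per coordinate. Since $\mathbb E\operatorname{tr}(X_F^\top X_F)^{-1}=(n-m)/(m-1)$, Markov's inequality bounds the total risk by $O_P(\sigma^2n/m)$. Finally, $m\asymp p-n+1$. ∎

*Proof of Proposition 2.* The lower bound is Theorem 1 with $t=n^{1/4}$, since $w_s(\Sigma)\ge\sqrt{s-1}$.

For the upper bound, choose $S$ of size $s$ to maximize $\|P_{V_S}g\|$. By the rank assumption, we may take $\dim V_S=s$. Rotate $\mathbb R^n$ so that $\xi$ points along the first axis. The first row of $Z$ is then $g^\top$, and the other $n-1$ rows are independent of $g$ and $\xi$.

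Let $N$ be the common kernel of those rows within $V_S$. It is a uniformly random subspace of $V_S$ of dimension $s-n+1$. Thus $\|P_Ng\|^2=B\,\|P_{V_S}g\|^2$, where $0\le B\le1$ and $\mathbb E(1-B)=(n-1)/s\to0$.

The vector $\Delta=\|\xi\|P_Ng/\|P_Ng\|^2$ lies in $V_S$ and satisfies $Z\Delta=\xi$. It therefore corresponds to an $(s+k)$-sparse interpolator, whose risk is
$$
\frac{\|\xi\|^2}{B\,\|P_{V_S}g\|^2}=(1+o_P(1))\frac{\sigma^2n}{w_s(\Sigma)^2}
$$
by Claim 1. ∎

## 7 Numerical Values

The table evaluates the closed form of (2); it does not report simulations. Each entry is the limiting cost of interpolation divided by the cost $\sigma^2n/p$ of the best dense interpolator, as $p/n\to\infty$ with $s/p$ fixed.

| Fraction of features kept, $s/p$ | Optimal support, $p/W(s)$ | Support fixed in advance, $p/s$ |
|---|---|---|
| $1/2$ | 1.08 | 2 |
| $1/10$ | 2.28 | 10 |
| $1/100$ | 11.8 | 100 |
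| $1/1000$ | 78.8 | 1000 |

With the best support, discarding half of the features raises the cost of interpolation by about 8%.

## 8 Conclusion

For independent Gaussian features, we determined the optimal risk of $s$-sparse interpolation at every feasible sparsity. When $p/n\to\infty$ and $\log p=o(n)$, its cost is asymptotically $\sigma^2n/W(s)$. This cost adds to the usual cost of sparse estimation, and a polynomial-time method attains the sum.

Some questions remain. For bounded $p/n$, we obtain the order of the optimal risk but not its constant. For correlated features, Proposition 2 identifies the governing width when $s\gg n$, but it gives no efficient estimator and does not cover $s$ close to $n$. Extending Theorem 2 to non-Gaussian features would require a replacement for Lemma 1, the only step of its proof that uses the distribution of the design.
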